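\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,theorem,cite,bbm,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{{\mbox{\,$\blacksquare$}\par\medskip}}

\allowdisplaybreaks

\begin{document}

\title{ASUMAN in Reverse Time: A Short Proof \\ of its Version Age Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the ASUMAN gossiping scheme of Mitra and Ulukus on a fully-connected network of $n\geq 2$ nodes with Poisson updates. A source creates versions at rate $\lambda_e$ and delivers them to the network at rate $\lambda$. After each new version, the freshest nodes back off for $C$ times their age, and then share a total gossip rate of $n\lambda$. The main theorem of Mitra and Ulukus states that, if $C$ is bounded and $C\to0$ as $n\to\infty$, then the average version age of a node is $O(1)$, with asymptotic upper bound $2\rho+1$, where $\rho=\lambda_e/\lambda$. In this work, we give a short, self-contained proof of this theorem. Read backward in time, the history of a node splits into independent and identically distributed rounds, and Wald's identity bounds the age. For a network that starts with zero ages, this shows that the mean age is at most $(2\rho+1)e^{\lambda_eC(\rho+1)}$ at every time, for every $n\geq2$ and every $C\geq0$.
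\end{abstract}

\section{Introduction}

In a gossip network, nodes relay what they know to randomly chosen neighbors, with no central scheduler \cite{shah}. When the information comes from a source that keeps changing, the freshness of a node can be measured by its \textit{version age}, which is the number of versions by which it trails the source \cite{yates,bastopcu,abolhassani}. Reference \cite{yates} shows that uniform gossiping in a fully-connected network of $n$ nodes leads to an average version age of order $\log n$. The work that followed is surveyed in \cite{survey}.

Reference \cite{asuman}, by Mitra and Ulukus, introduces ASUMAN, in which an age-dependent back-off hands the whole gossip rate to the freshest nodes. Its main result, \cite[Thm.~1]{asuman}, is that the average age is $O(1)$, and asymptotically at most $2\frac{\lambda_e}{\lambda}+1$, when the total gossip rate is $n\lambda$ and the back-off constant $C$ is bounded and vanishes as $n$ grows. The proof there has four stages: an induction for the mean of the minimum age; a stochastic hybrid system (SHS) analysis of the case $C=0$; a second recursion for the age during back-offs; and a decomposition of the time average, which assumes ergodicity and passes to the limit by bounded convergence. The extended paper \cite{topologies} follows the same route, and we know of no other proof for $C>0$. Reference \cite{dense} has a short SHS calculation for a related scheme, which has no back-off.

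The difficulty with $C>0$ is that the back-off times depend on the ages, which in turn depend on earlier back-offs. Our observation is that the success of a gossip opportunity can be certified without knowing the age of any node. It suffices to look back to the preceding self-update of the source, and from there to the preceding delivery from the source to the network. If this test fails, we repeat it further in the past, where the randomness is fresh. One test reaches back over at most $2\frac{\lambda_e}{\lambda}+1$ versions on average, and it succeeds with probability close to one when $C$ is small. Both parts of the theorem then follow from a single inequality. The argument needs no SHS, no recursion, no separate treatment of $C=0$, and no exchange of limits.

Two of our ingredients have appeared in the age literature. The first is working backward in time: Kaswan and Ulukus \cite{renewal} trace updates back hop by hop in cache networks, and Maranzatto and Michelen \cite{fpp} reverse the Poisson clocks of a gossip network to identify the age with a first passage time. The latter is the closest method to ours. It requires independent clocks of fixed rates on the edges, and so it does not cover ASUMAN. The second is counting independent cycles until the first success, which \cite[Thm.~1]{slicing} uses to obtain $O(1)$ age in a slotted model. Our contribution is the choice of rounds that makes these ideas work under an age-dependent back-off, with no loss in the limiting constant. We use no result of \cite{asuman,topologies,dense,renewal,fpp,slicing}.

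\section{System Model}

The model is that of \cite{asuman}. There is a source and a set of nodes $\mathcal{N}=\{1,\ldots,n\}$, with $n\geq2$. The source creates new versions at the points $T_1<T_2<\cdots$ of a Poisson process of rate $\lambda_e$, which we call \textit{self-updates}, and we set $T_0=0$. It sends its current version to each node according to an independent Poisson process of rate $\frac{\lambda}{n}$. These \textit{deliveries} together form a Poisson process of rate $\lambda$. The rates $\lambda_e,\lambda>0$ do not depend on $n$, and we write $\rho=\frac{\lambda_e}{\lambda}$.

Let $N_s(t)$ and $N_i(t)$ be the versions at the source and at node $i$. They are right-continuous, and all start from $0$. A node always keeps the newest version that it has seen, so $N_i(t)$ never decreases. The version age of node $i$ and its steady-state mean are
\begin{align}
    \Delta_i(t)=N_s(t)-N_i(t),\qquad a_i=\lim_{t\to\infty}\mathbb{E}[\Delta_i(t)].\label{age}
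\end{align}

ASUMAN operates in the intervals $\mathcal{I}_k=[T_k,T_{k+1})$. Let $\tilde{\Delta}[k]=\min_j\Delta_j(T_k)$, and let $\mathcal{M}_k$ be the set of nodes that attain this minimum. Within $\mathcal{I}_k$, there is no gossip before time $T_k+C\tilde{\Delta}[k]$, where $C\geq0$ is the back-off constant. The rest of $\mathcal{I}_k$, which may be empty, is the \textit{gossiping phase}. In this phase, each node of $\mathcal{M}_k$ sends its version to each other node at rate $\frac{\mu}{|\mathcal{M}_k|}$, where $\mu=\frac{B}{n-1}$ and $B$ is the total gossip rate. The remaining nodes do not transmit.

It is convenient to generate the gossip at the receivers. Give each node an independent Poisson clock of rate $\mu$, whose points we call \textit{ticks}. When the clock of node $i$ ticks in the gossiping phase of $\mathcal{I}_k$, node $i$ receives the version of a uniformly chosen member of $\mathcal{M}_k$. If that member is $i$ itself, nothing changes. All other ticks are ignored. By Poisson thinning, this gives exactly the rates above.

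\section{Version Age of ASUMAN via Time Reversal}

In this section, we bound $\mathbb{E}[\Delta_i(t)]$ for a fixed node $i$ and a fixed time $t\geq0$. We look at only three independent Poisson processes: the ticks of node $i$, the self-updates, and the deliveries. We extend them to independent Poisson processes on the whole real line. The points at negative times are only for bookkeeping, and do not act on the network. Let $V(u,v)$ be the number of self-updates in $(u,v]$.

Starting from $S_0=t$, we walk into the past in \textit{rounds}; see Fig.~\ref{round}. Round $r\geq1$ has three steps, which end at
\begin{itemize}
    \item $G_r$, the last tick of node $i$ before $S_{r-1}$;
    \item $U_r$, the last self-update before $G_r$;
    \item $S_r$, the last delivery, to any node, before $U_r$.
\end{itemize}
We define
\begin{align}
    Z_r=V(S_r,S_{r-1}),\qquad H_r=V(S_r,U_r),
\end{align}
and we call round $r$ \textit{good} if
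\begin{align}
    G_r-U_r\geq CH_r.\label{good}
\end{align}
First, in Lemma~\ref{lemma1}, we show that one good round is enough to control the age.

\begin{figure}[t]
\centering
\begin{tikzpicture}[font=\footnotesize]
\draw[->] (0,0)--(7.9,0);
\fill (0.6,0) circle (2pt);
\foreach \x in {1.6,2.8,6.2} \node at (\x,0) {$\times$};
\draw[fill=white] (5,0) circle (2pt);
\draw (7.2,-0.1)--(7.2,0.1);
\node[below,align=center] at (0.6,-0.1) {$S_r$\\delivery};
\node[below,align=center] at (2.8,-0.1) {$U_r$\\self-update};
\node[below,align=center] at (5,-0.1) {$G_r$\\tick};
\node[below] at (7.2,-0.1) {$S_{r-1}$};
\draw[->] (7.15,0.35)--node[above]{step 1}(5.05,0.35);
\draw[->] (4.95,0.35)--node[above]{step 2}(2.85,0.35);
\draw[->] (2.75,0.35)--node[above]{step 3}(0.65,0.35);
\end{tikzpicture}
\caption{One round, traversed from right to left. Crosses mark self-updates. Here, $H_r=2$ and $Z_r=3$.}
\label{round}
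\end{figure}

\begin{lemma}\label{lemma1}
If round $r$ is good, then $\Delta_i(t)\leq Z_1+\cdots+Z_r$.
\end{lemma}

\begin{Proof}
The sum equals $V(S_r,t)$. If $S_r\leq0$, the claim holds because $\Delta_i(t)\leq N_s(t)=V(0,t)$.

Suppose that $S_r>0$. Then $U_r=T_k$ and $G_r\in\mathcal{I}_k$ for some $k\geq1$. Some node receives version $N_s(S_r)$ at time $S_r<T_k$. The members of $\mathcal{M}_k$ are the freshest nodes at $T_k$, so from $T_k$ on, they all hold this version or a newer one. In particular,
\begin{align}
    \tilde{\Delta}[k]\leq N_s(T_k)-N_s(S_r)=H_r.
\end{align}
By \eqref{good}, the tick $G_r$ therefore lies in the gossiping phase of $\mathcal{I}_k$, and node $i$ obtains the version of a member of $\mathcal{M}_k$. Hence, $N_i(t)\geq N_s(S_r)$, which is $\Delta_i(t)\leq V(S_r,t)$.
\end{Proof}

Next, in Lemma~\ref{lemma2}, we find how many versions a round costs and how likely it is to be good. This concerns only the three Poisson processes, and not the state of the network.

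\begin{lemma}\label{lemma2}
The triples $(Z_r,H_r,G_r-U_r)$, $r\geq1$, are independent and identically distributed. With $p$ denoting the probability that a round is good,
\begin{align}
    \mathbb{E}[Z_r]=\frac{\lambda_e}{\mu}+\rho+1,\qquad p\geq e^{-\lambda_eC(\rho+1)}.\label{oneround}
\end{align}
\end{lemma}

\begin{Proof}
Read backward from $t$, the three processes are again independent Poisson processes, and each step ends at a stopping time for them. By the strong Markov property, all three start afresh after each step. Thus, the steps are independent and the rounds are identically distributed. The three steps of a round have exponential lengths, with rates $\mu$, $\lambda_e$ and $\lambda$, respectively.

The lengths of the first and third steps are set by the ticks and the deliveries, which are independent of the self-updates. So the interiors of these steps contain, on average, $\frac{\lambda_e}{\mu}$ and $\frac{\lambda_e}{\lambda}=\rho$ self-updates. The only other self-update in the round is $U_r$. This gives $\mathbb{E}[Z_r]$, and also $\mathbb{E}[H_r]=\rho+1$.

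Finally, $H_r$ is determined by the third step, so it is independent of the length $G_r-U_r$ of the second. By Jensen's inequality,
\begin{align}
    p=\mathbb{E}\left[e^{-\lambda_eCH_r}\right]\geq e^{-\lambda_eC\mathbb{E}[H_r]}=e^{-\lambda_eC(\rho+1)},
\end{align}
as claimed.
\end{Proof}

Now, we stop at the first good round to obtain Theorem~\ref{thm1}, which contains \cite[Thm.~1]{asuman}.

\begin{theorem}\label{thm1}
Let $B=n\lambda$. For every $n\geq2$, $C\geq0$, $i\in\mathcal{N}$ and $t\geq0$,
\begin{align}
    \mathbb{E}[\Delta_i(t)]\leq(2\rho+1)\,e^{\lambda_eC(\rho+1)}.\label{main}
\end{align}
In particular, if $C$ is bounded over all $n$, then $a_i=O(1)$. If, in addition, $C\to0$ as $n\to\infty$, then
\begin{align}
    \limsup_{n\to\infty}a_i\leq\frac{2\lambda_e}{\lambda}+1,\label{limit}
\end{align}
which is the bound \eqref{main} for $C=0$.
\end{theorem}

\begin{Proof}
Let $R$ be the index of the first good round, which is almost surely finite since $p>0$. The event $\{R\geq r\}$ depends only on the first $r-1$ rounds. Hence, it is independent of $Z_r$, and it has probability $(1-p)^{r-1}$. Lemma~\ref{lemma1} and the usual calculation behind Wald's identity give
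\begin{align}
    \mathbb{E}[\Delta_i(t)]&\leq\sum_{r=1}^{\infty}\mathbb{E}\left[Z_r\mathbbm{1}\{R\geq r\}\right]\\
    &=\mathbb{E}[Z_1]\sum_{r=1}^{\infty}(1-p)^{r-1}=\frac{\mathbb{E}[Z_1]}{p}.
\end{align}
Since $\mu=\frac{n\lambda}{n-1}\geq\lambda$, substituting \eqref{oneround} proves \eqref{main}. The right hand side of \eqref{main} does not depend on $t$, so it also bounds $a_i$. It depends on $n$ only through $C$, which gives the other two statements.
\end{Proof}

The proof shows where each term of $2\rho+1$ comes from. On average, $\rho$ versions are lost in reaching the network, one is lost because the gossiping nodes are chosen only at self-updates, and at most $\rho$ are lost in reaching node $i$.

We end with a remark on the definition of the average age. Reference \cite{asuman} takes the existence of the limit in \eqref{age} for granted, and also works with the time average of $\Delta_i(t)$. The bound \eqref{main} relies on neither, and both can be justified as follows. Each interval $\mathcal{I}_k$ contains a delivery to every node with the same positive probability, independently of the other intervals. At the end of such an interval, all ages equal $1$ and the system regenerates. The cycle length has a continuous distribution and a finite mean. A right-continuous regenerative process with such cycles converges in distribution \cite[Ch.~VI]{asmussen}. Moreover, $\Delta_i(t)$ is at most the number of self-updates since the last delivery to node $i$. On the extended time axis, this number has mean $n\rho$ and a law that does not depend on $t$. Thus, the variables $\Delta_i(t)$ are uniformly integrable, and the limit $a_i$ exists. By the renewal-reward theorem, $\frac{1}{T}\int_0^T\Delta_i(t)dt$ converges almost surely to a constant, and by Fatou's lemma, this constant also obeys the bound in \eqref{main}.

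\section{Numerical Results}

In this section, we evaluate \eqref{main} for networks of finite size. The numbers are values of the formula, and not simulations. We take $C=\frac{1}{n}$ and $\rho\in\{1,2\}$, as in the experiments of \cite{asuman}, and we set $\lambda=1$. The bound is then $3e^{2/n}$ for $\rho=1$ and $5e^{6/n}$ for $\rho=2$; see Table~\ref{values}. In both cases, it exceeds its limit by $O(\frac{1}{n})$, and at $n=600$ the excess is about one percent or less.

\begin{table}[t]
\caption{The upper bound \eqref{main} for $\lambda=1$ and $C=1/n$, to two decimals.}
\label{values}
\centering
\begin{tabular}{c|ccccc}
\hline
 & $n=10$ & $n=50$ & $n=100$ & $n=600$ & $n\to\infty$\\
\hline
$\rho=1$ & 3.66 & 3.12 & 3.06 & 3.01 & 3\\
$\rho=2$ & 9.11 & 5.64 & 5.31 & 5.05 & 5\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

We gave a short proof of the age bound of Mitra and Ulukus for ASUMAN in a fully-connected network with total gossip rate $n\lambda$. The past of a node splits into independent rounds, each made of a tick, a self-update and a delivery. The mean age is at most the mean number of versions in a round, divided by the probability that the round is good. The resulting bound holds at all times and for all $n\geq2$. It gives $O(1)$ age whenever the back-off constant is bounded, and the asymptotic upper bound $2\frac{\lambda_e}{\lambda}+1$ when that constant tends to zero.

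\begin{thebibliography}{10}

\bibitem{shah}
D.~Shah. Gossip algorithms. \emph{Foundations and Trends in Networking}, 3(1):1--125, 2009.

\bibitem{yates}
R.~D. Yates. The age of gossip in networks. In \emph{IEEE ISIT}, July 2021.

\bibitem{bastopcu}
M.~Bastopcu and S.~Ulukus. Who should Google Scholar update more often? In \emph{IEEE Infocom}, July 2020.

\bibitem{abolhassani}
B.~Abolhassani, J.~Tadrous, A.~Eryilmaz, and E.~Yeh. Fresh caching for dynamic content. In \emph{IEEE Infocom}, May 2021.

\bibitem{survey}
P.~Kaswan, P.~Mitra, A.~Srivastava, and S.~Ulukus. Age of information in gossip networks: A friendly introduction and literature survey. Available at arXiv:2312.16163.

\bibitem{asuman}
P.~Mitra and S.~Ulukus. ASUMAN: Age sense updating multiple access in networks. In \emph{Allerton Conference}, September 2022. Also available at arXiv:2207.07094.

\bibitem{topologies}
P.~Mitra and S.~Ulukus. Age-aware gossiping in network topologies. Available at arXiv:2304.03249.

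\bibitem{dense}
P.~Mitra and S.~Ulukus. Timely opportunistic gossiping in dense networks. Available at arXiv:2301.00798.

\bibitem{renewal}
P.~Kaswan and S.~Ulukus. Age of information with non-Poisson updates in cache-updating networks. Available at arXiv:2301.13830.

\bibitem{fpp}
T.~J. Maranzatto and M.~Michelen. Age of gossip from connective properties via first passage percolation. Available at arXiv:2409.12710.

\bibitem{slicing}
P.~Kaswan and S.~Ulukus. Timely gossiping with file slicing and network coding. In \emph{IEEE ISIT}, June 2022. Also available at arXiv:2202.00649.

\bibitem{asmussen}
S.~Asmussen. \emph{Applied Probability and Queues}. Springer, second edition, 2003.

\end{thebibliography}

\end{document}
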